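# A short derivation of the first-order perturbation equations for the best rank-$(R_1,\ldots,R_N)$ approximation of a real tensor

Claude

*Autonomous unpublished manuscript*

De Lathauwer showed that the first-order change of the subspaces in a best rank-$(R_1,R_2,R_3)$ approximation satisfies an explicit linear system. We give a short proof, valid at every critical point and for real tensors of every order. We keep the subspaces fixed and rotate the tensor instead. The optimality conditions are then quadratic forms in the tensor, and one application of the product rule gives the system, with its coefficient matrix in factored form. The same argument covers supersymmetric approximations of supersymmetric tensors. When the coefficient matrix is non-singular, the system gives the derivative of a locally unique analytic branch of critical points. We also reprove De Lathauwer's theorem on equivalent best supersymmetric rank-1 approximations of non-zero supersymmetric $(2\times\cdots\times2)$-tensors.

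KEYWORDS: multilinear algebra; higher-order tensors; Tucker approximation; perturbation analysis; orthogonal invariance

## 1. INTRODUCTION

### 1.1. Definitions and notation

All quantities are real. We write $U$ for a vector, $\mathbf U$ for a matrix, $\mathcal A$ for a tensor in $\mathbb R^{I_1\times\cdots\times I_N}$, $N\ge2$, and $\mathsf P$ for a linear operator on such tensors. The scalar product $\langle\cdot,\cdot\rangle$ is the sum of the entrywise products, and $\|\cdot\|$ is the associated norm. A tensor is supersymmetric if no permutation of its indices changes it.

The product $\mathcal A\times_n\mathbf M$ applies $\mathbf M$ to the $n$th index of $\mathcal A$. The matricized version $\mathbf A_{(n)}$ has the $n$th index as its row index, and its rank is the $n$-rank of $\mathcal A$. The other indices are ordered cyclically, so that

$$(\mathcal A\times_1\mathbf M_1\cdots\times_N\mathbf M_N)_{(n)}=\mathbf M_n\mathbf A_{(n)}(\mathbf M_{n+1}\otimes\cdots\otimes\mathbf M_N\otimes\mathbf M_1\otimes\cdots\otimes\mathbf M_{n-1})^{\mathrm T}\tag{1}$$

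Let $[\mathbf U_n\ \overline{\mathbf U}_n]$ be orthogonal matrices, with $\mathbf U_n\in\mathbb R^{I_n\times R_n}$. We denote the tuple of column spaces of $\mathbf U_1,\ldots,\mathbf U_N$ by $S$. It determines the orthogonal projector

$$\mathsf P_S\mathcal T=\mathcal T\times_1\mathbf U_1\mathbf U_1^{\mathrm T}\cdots\times_N\mathbf U_N\mathbf U_N^{\mathrm T}$$

With the cyclic product $\mathbf Q_n=\mathbf U_{n+1}\otimes\cdots\otimes\mathbf U_{n-1}$, the core of $\mathcal T$ and the block adjacent to it in mode $n$ are

$$\mathbf C_n(\mathcal T)=\mathbf U_n^{\mathrm T}\mathbf T_{(n)}\mathbf Q_n,\qquad\overline{\mathbf C}_n(\mathcal T)=\overline{\mathbf U}_n^{\mathrm T}\mathbf T_{(n)}\mathbf Q_n\tag{2}$$

### 1.2. Problem statement and earlier work

A tensor has $n$-ranks at most $R_1,\ldots,R_N$ exactly when it lies in the range of some $\mathsf P_S$. The point of that range nearest to $\mathcal A$ is $\mathsf P_S\mathcal A$, at squared distance $\|\mathcal A\|^2-\|\mathsf P_S\mathcal A\|^2$. Finding the best rank-$(R_1,\ldots,R_N)$ approximation therefore amounts to maximizing

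$$g(\mathcal A,S)=\|\mathsf P_S\mathcal A\|^2\tag{3}$$

over a product of Grassmann manifolds [1,2]. We call $S$ *critical for* $\mathcal A$ if the gradient of $g(\mathcal A,\cdot)$ vanishes at $S$. Gradients refer to the usual rotation-invariant metric.

Now replace $\mathcal A$ by $\mathcal A+\epsilon\mathcal B$. A curve $S(\epsilon)$ through $S$ has *velocity* $\Psi=(\mathbf X_1,\ldots,\mathbf X_N)$, with $\mathbf X_n\in\mathbb R^{(I_n-R_n)\times R_n}$, if its $n$th subspace is spanned by the columns of

$$\mathbf U_n+\epsilon\,\overline{\mathbf U}_n\mathbf X_n+o(\epsilon)$$

The curve is *critical to first order* if the gradient of $g(\mathcal A+\epsilon\mathcal B,\cdot)$ at $S(\epsilon)$ is $o(\epsilon)$. This includes every differentiable curve of exact critical points. The problem is to determine the velocities of such curves.

We treat two settings together. The *general setting* is the one just described. In the *supersymmetric setting*, $\mathcal A$ and $\mathcal B$ are supersymmetric, $g$ is restricted to tuples of equal subspaces, and $\mathbf U_n$, $\overline{\mathbf U}_n$ and $\mathbf X_n$ do not depend on $n$.

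The main result of Reference [1] is an explicit linear system for $\Psi$ when $N=3$. It is given there by Equations (29)–(31) in the general setting and by Equation (22) in the supersymmetric setting. We will obtain it, for every $N$, in the form

$$\mathbf J^{\mathrm T}\mathbf G\,\Psi=\mathbf J^{\mathrm T}\operatorname{vec}(\mathcal B)\tag{4}$$

A column of $\mathbf G$ is the change of $\mathcal A$ under an infinitesimal rotation. The corresponding column of $\mathbf J$ is the change of $\mathsf P_S\mathcal A$ when that rotation is applied to $S$.

In Reference [1] the system is found by expanding invariant subspace equations factor by factor and eliminating a matrix of multipliers. An appendix then vectorizes the terms one at a time. The closest later work is that of Eldén and Savas [3], who compute the Grassmann gradient and Hessian in coordinates adapted to a critical point and base a perturbation analysis on them. Block formulas for this Hessian are given in References [4,5]. Alternatively, one may combine the general sensitivity theory of Reference [6] with the Weingarten map of the manifold of tensors of fixed $n$-ranks [7].

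Our proof needs no multipliers, no computation of Hessian blocks or curvature, and no vectorization rules. The equations are not new, and neither are the separate tools. Moving a perturbed subspace back to a fixed one is classical in eigenvalue perturbation theory [8], and exponential rotations leading to commutator conditions are standard in Hartree–Fock theory [9]. Curtef, Dirr and Helmke [10] treat (3) as a function on a group orbit of projectors. Orthogonality conditions derived from infinitesimal rotations underlie the critical space of References [11,12]. Our contribution is to combine these tools so that the calculation reduces to expanding one quadratic form.

Section 2 shows the idea for matrices, and Section 3 sets up the rotations for tensors. Section 4 deals with supersymmetric rank-1 approximation, including Theorem 1 of Reference [1]. Section 5 proves the main result and is independent of Sections 2 and 4. Section 6 concludes. Apart from elementary algebra and calculus, we use only the inverse and implicit function theorems.

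## 2. THE MATRIX CASE AS A MODEL

Let $\mathbf A$ and $\mathbf B$ be symmetric, let $\mathbf AU=\lambda U$ with $\|U\|=1$, and let $\mathbf K$ be skew-symmetric with $\mathbf KU=\overline{\mathbf U}X$. The vector $e^{\epsilon\mathbf K}U$ is an eigenvector of $\mathbf A+\epsilon\mathbf B$ exactly when the fixed vector $U$ is an eigenvector of

$$e^{-\epsilon\mathbf K}(\mathbf A+\epsilon\mathbf B)e^{\epsilon\mathbf K}=\mathbf A+\epsilon\mathbf E+O(\epsilon^2),\qquad\mathbf E=\mathbf B-(\mathbf K\mathbf A-\mathbf A\mathbf K)$$

To first order this says $\overline{\mathbf U}^{\mathrm T}\mathbf EU=0$, which is the classical equation

$$(\lambda\mathbf I-\overline{\mathbf U}^{\mathrm T}\mathbf A\overline{\mathbf U})X=\overline{\mathbf U}^{\mathrm T}\mathbf BU$$

The argument rests on orthogonal invariance and does not require a diagonalization of $\mathbf A$. It therefore carries over to tensors.

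## 3. THE TENSOR CASE: PRELIMINARIES

With $\Psi=(\mathbf X_1,\ldots,\mathbf X_N)$ we associate the skew-symmetric matrices $\mathbf K_n=\overline{\mathbf U}_n\mathbf X_n\mathbf U_n^{\mathrm T}-\mathbf U_n\mathbf X_n^{\mathrm T}\overline{\mathbf U}_n^{\mathrm T}$. They satisfy

$$\mathbf K_n\mathbf U_n=\overline{\mathbf U}_n\mathbf X_n,\qquad\mathbf K_n\overline{\mathbf U}_n=-\mathbf U_n\mathbf X_n^{\mathrm T}\tag{5}$$

The operator

$$\mathsf K_\Psi\mathcal T=\sum_{n=1}^N\mathcal T\times_n\mathbf K_n\tag{6}$$

is skew-adjoint and depends linearly on $\Psi$. Its $N$ terms commute, so $e^{\mathsf K_\Psi}$ applies the rotation $e^{\mathbf K_n}$ in each mode $n$. In the supersymmetric setting both operators preserve supersymmetry.

Let $S_\Psi$ be the tuple of column spaces of

$$e^{\mathbf K_n}\mathbf U_n=\mathbf U_n+\overline{\mathbf U}_n\mathbf X_n+O(\|\Psi\|^2)$$

By the inverse function theorem, $\Psi\mapsto S_\Psi$ is an analytic local parametrization around $S$. The curves with velocity $\Psi$ are the curves $S_{\Theta(\epsilon)}$ with $\Theta(\epsilon)=\epsilon\Psi+o(\epsilon)$.

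Rotating the tensor and the subspaces together does not change $g$. Hence *the gradient at $S_\Theta$ for a tensor $\mathcal T$ has the same norm as the gradient at $S$ for $e^{-\mathsf K_\Theta}\mathcal T$*. Instead of following a curve with velocity $\Psi$, we may thus stay at $S$ and work with the tensor

$$e^{-\mathsf K_{\Theta(\epsilon)}}(\mathcal A+\epsilon\mathcal B)=\mathcal A+\epsilon\mathcal E+o(\epsilon),\qquad\mathcal E=\mathcal B-\mathsf K_\Psi\mathcal A\tag{7}$$

For comparison with Reference [1] we record the blocks of $\mathcal E$. Let $\dot{\mathbf Q}_n$ be the sum of the $N-1$ matrices obtained from $\mathbf Q_n$ by replacing one factor $\mathbf U_m$ by $\overline{\mathbf U}_m\mathbf X_m$. Since $-\mathbf K_m=\mathbf K_m^{\mathrm T}$, Equations (1) and (5) give

$$\mathbf C_n(\mathcal E)=\mathbf C_n(\mathcal B)+\mathbf X_n^{\mathrm T}\overline{\mathbf C}_n(\mathcal A)+\mathbf U_n^{\mathrm T}\mathbf A_{(n)}\dot{\mathbf Q}_n\tag{8}$$

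$$\overline{\mathbf C}_n(\mathcal E)=\overline{\mathbf C}_n(\mathcal B)-\mathbf X_n\mathbf C_n(\mathcal A)+\overline{\mathbf U}_n^{\mathrm T}\mathbf A_{(n)}\dot{\mathbf Q}_n\tag{9}$$

## 4. RANK-1 APPROXIMATION OF SUPERSYMMETRIC TENSORS

### 4.1. Derivation

In the supersymmetric setting with $R_n=1$, Reference [1] starts from the equation

$$\mathcal A\times_2U^{\mathrm T}\cdots\times_NU^{\mathrm T}=\lambda U,\qquad\|U\|=1\tag{10}$$

This equation is also preserved when the tensor and the vector are rotated together. It says that $\overline{\mathbf C}_1(\mathcal A)=0$ and $\mathbf C_1(\mathcal A)=\lambda$, and both conditions are linear in the tensor. By (7), a unit vector $U+\epsilon\overline{\mathbf U}X+o(\epsilon)$ and the scalar $\lambda+\epsilon\omega$ satisfy it for $\mathcal A+\epsilon\mathcal B$, up to $o(\epsilon)$, exactly when

$$\overline{\mathbf C}_1(\mathcal E)=0,\qquad\mathbf C_1(\mathcal E)=\omega$$

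Let $\mathbf A'$ and $\mathbf B'$ be the symmetric matrices obtained by contracting $\mathcal A$ and $\mathcal B$ with $U$ in modes $3,\ldots,N$. Then $\mathbf A_{(1)}\dot{\mathbf Q}_1=(N-1)\mathbf A'\overline{\mathbf U}X$ and $\mathbf A'U=\lambda U$. By (8) and (9) the two conditions become

$$\big[\lambda\mathbf I-(N-1)\overline{\mathbf U}^{\mathrm T}\mathbf A'\overline{\mathbf U}\big]X=\overline{\mathbf U}^{\mathrm T}\mathbf B'U,\qquad\omega=U^{\mathrm T}\mathbf B'U\tag{11}$$

For $N=3$ these are Equations (13) and (14) of Reference [1]. The additional term $2U^{\mathrm T}\mathbf A'\overline{\mathbf U}X$ in the latter is zero. The value $\lambda=0$ is allowed.

### 4.2. Indeterminacy

Let $\mathcal A$ be a supersymmetric $(2\times\cdots\times2)$-tensor and put $p(U)=\mathcal A\times_1U^{\mathrm T}\cdots\times_NU^{\mathrm T}$. The coefficients of $p$ are the entries of $\mathcal A$ multiplied by binomial coefficients, so every binary form of degree $N$ comes from exactly one such tensor. By (3), a unit vector yields a best supersymmetric rank-1 approximation exactly when it maximizes $p^2$ on the unit circle. We call such a vector optimal.

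**Theorem 1**

Let $\mathcal A\ne0$ be a supersymmetric $(2\times\cdots\times2)$-tensor of order $N$. If $N$ is even and $p(U)=c\,(U^{\mathrm T}U)^{N/2}$ for a constant $c$, then every unit vector is optimal. In all other cases, and in particular for odd $N$, there are at most $N$ optimal pairs $\pm U$.

**Proof**

The first assertion is immediate. For the second, let $m>0$ be the maximum of $p^2$ on the circle. The optimal vectors are the unit zeros of the non-negative form

$$h(U)=m\,(U^{\mathrm T}U)^N-p(U)^2$$

of degree $2N$. If $h\ne0$, its real linear factors have even multiplicity, so it vanishes on at most $N$ lines. If $h=0$, then by continuity $p$ is a non-zero constant on the circle. Since $p(-U)=(-1)^Np(U)$, the order is even, and we are in the first case. ■

This contains Theorem 1 of Reference [1], which is proved there from the coefficients of the derivative of $p$ along the circle. The same dichotomy is known for critical points, through a short argument with the operator $y\,\partial_x-x\,\partial_y$; see Section 3 of Reference [13], which refers to Reference [14]. The proof above needs no differentiation.

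## 5. RANK-$(R_1,\ldots,R_N)$ APPROXIMATION OF ARBITRARY AND SUPERSYMMETRIC TENSORS

### 5.1. Derivation

Write $\mathsf P=\mathsf P_S$. For a tuple $\Phi$ of the same format as $\Psi$, define

$$\mathcal J_\Phi=\mathsf K_\Phi\mathsf P\mathcal A-\mathsf P\mathsf K_\Phi\mathcal A$$

We identify a tuple with the vector of its independent entries, and let $\Phi_1,\Phi_2,\ldots$ be the standard basis. The matrices $\mathbf G$ and $\mathbf J$ in (4) have the columns $\operatorname{vec}(\mathsf K_{\Phi_i}\mathcal A)$ and $\operatorname{vec}(\mathcal J_{\Phi_i})$ respectively, where $\operatorname{vec}$ lists the entries of a tensor in a fixed order. Neither matrix depends on $\mathcal B$.

**Theorem 2**

Let $S$ be critical for $\mathcal A$, in the general or the supersymmetric setting. For a curve through $S$ with velocity $\Psi$, and with $\mathcal E=\mathcal B-\mathsf K_\Psi\mathcal A$, the following statements are equivalent.

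(a) The curve is critical to first order.

(b) $\langle\mathcal J_\Phi,\mathcal E\rangle=0$ for all $\Phi$; that is, $\Psi$ solves (4).

(c) For $n=1,\ldots,N$, with the blocks of $\mathcal E$ given by (8) and (9),

$$\overline{\mathbf C}_n(\mathcal E)\,\mathbf C_n(\mathcal A)^{\mathrm T}+\overline{\mathbf C}_n(\mathcal A)\,\mathbf C_n(\mathcal E)^{\mathrm T}=\mathbf 0\tag{12}$$

**Proof**

For a tensor $\mathcal T$ we have $g(\mathcal T,S_{t\Phi})=\|\mathsf Pe^{-t\mathsf K_\Phi}\mathcal T\|^2$. The derivative at $t=0$ is $-2\langle\mathsf P\mathcal T,\mathsf K_\Phi\mathcal T\rangle=2q_\Phi(\mathcal T)$, where

$$q_\Phi(\mathcal T)=\langle\mathsf K_\Phi\mathsf P\mathcal T,\mathcal T\rangle\tag{13}$$

This quadratic form vanishes at $\mathcal A$, because $S$ is critical. At the tensor (7) its value is therefore

$$\epsilon\big(\langle\mathsf K_\Phi\mathsf P\mathcal A,\mathcal E\rangle+\langle\mathsf K_\Phi\mathsf P\mathcal E,\mathcal A\rangle\big)+o(\epsilon)=\epsilon\,\langle\mathcal J_\Phi,\mathcal E\rangle+o(\epsilon)\tag{14}$$

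since the adjoint of $\mathsf K_\Phi\mathsf P$ is $-\mathsf P\mathsf K_\Phi$. By Section 3, statement (a) means that this value is $o(\epsilon)$ for every $\Phi$. Thus (a) is equivalent to (b).

It remains to write (b) in blocks. Let $\Phi=(\mathbf H_1,\ldots,\mathbf H_N)$. By (1) and (5), the $n$th term of $\mathsf K_\Phi\mathsf P\mathcal T$, matricized in mode $n$, is $\overline{\mathbf U}_n\mathbf H_n\mathbf C_n(\mathcal T)\mathbf Q_n^{\mathrm T}$. Hence

$$\langle\mathsf K_\Phi\mathsf P\mathcal T,\mathcal T'\rangle=\sum_{n=1}^N\big\langle\mathbf H_n,\ \overline{\mathbf C}_n(\mathcal T')\,\mathbf C_n(\mathcal T)^{\mathrm T}\big\rangle\tag{15}$$

The coefficient of $\epsilon$ in (14) is thus the sum over $n$ of the scalar products of $\mathbf H_n$ with the left-hand side of (12). In the general setting the $\mathbf H_n$ are arbitrary and independent. In the supersymmetric setting the $N$ summands coincide and their common $\mathbf H_n$ is arbitrary. In both settings (b) is equivalent to (c). ■

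No assumption was made on the $n$-ranks of the core or on the invertibility of $\mathbf J^{\mathrm T}\mathbf G$. When this matrix is invertible, the same calculation shows that the perturbed critical point exists.

**Corollary**

Let $S$ be critical for $\mathcal A$ and let $\mathbf J^{\mathrm T}\mathbf G$ be non-singular. For small $\epsilon$, the tensor $\mathcal A+\epsilon\mathcal B$ has exactly one critical point $S(\epsilon)$ in a fixed neighbourhood of $S$. It is analytic in $\epsilon$, and its velocity is the solution of (4). If $S$ is the only global maximizer of $g(\mathcal A,\cdot)$, then for small $\epsilon$ the point $S(\epsilon)$ is the only global maximizer of $g(\mathcal A+\epsilon\mathcal B,\cdot)$.

**Proof**

The point $S_\Theta$ is critical exactly when the analytic functions $q_{\Phi_i}\big(e^{-\mathsf K_\Theta}(\mathcal A+\epsilon\mathcal B)\big)$ all vanish. By (14), their Jacobian with respect to $\Theta$ at $(\Theta,\epsilon)=(0,0)$ is $-\mathbf J^{\mathrm T}\mathbf G$. The implicit function theorem gives $S(\epsilon)$, and Theorem 2 gives its velocity.

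By compactness and continuity, global maximizers exist and, as $\epsilon\to0$, accumulate only at global maximizers for $\mathcal A$. If $S$ is the only one, they eventually lie in the neighbourhood where $S(\epsilon)$ is the only critical point. ■

### 5.2. Interpretation

We first match Theorem 2 with the formulas of Reference [1]. Equation (15) with $\mathcal T=\mathcal T'=\mathcal A$ shows that $S$ is critical exactly when each $\mathbf U_n$ spans an invariant subspace of $\mathbf A_{(n)}\mathbf Q_n\mathbf Q_n^{\mathrm T}\mathbf A_{(n)}^{\mathrm T}$. This is the condition used there.

For $N=3$, write $\mathbf U,\mathbf V,\mathbf W$ for the $\mathbf U_n$ and $\mathbf X,\mathbf Y,\mathbf Z$ for the $\mathbf X_n$. Then

$$\mathbf Q_1=\mathbf V\otimes\mathbf W,\qquad\dot{\mathbf Q}_1=(\overline{\mathbf V}\mathbf Y)\otimes\mathbf W+\mathbf V\otimes(\overline{\mathbf W}\mathbf Z)$$

The matrices $\overline{\mathbf C}_1(\mathcal E)$ and $\mathbf C_1(\mathcal E)^{\mathrm T}$ are, term for term, the two expressions in braces in Equation (29) of Reference [1]. The matrices called $\mathbf C_{1,1}$ and $\mathbf C_{1,2}$ there are $\overline{\mathbf C}_1(\mathcal A)$ and $\mathbf C_1(\mathcal A)^{\mathrm T}$. So (12) for $n=1$ is that equation, and $n=2,3$ give its Equations (30) and (31). The rows of (4) are the entries of these matrix equations, so (4) replaces the Appendix of Reference [1].

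In the supersymmetric setting, Equation (22) of Reference [1] has twice the first term of $\dot{\mathbf Q}_1$ in place of the sum of the two terms. Let $\boldsymbol\Pi=\boldsymbol\Pi^{\mathrm T}$ be the permutation matrix that exchanges the two Kronecker indices of the columns. Supersymmetry gives

$$\mathbf A_{(1)}\big(\mathbf U\otimes(\overline{\mathbf U}\mathbf X)\big)=\mathbf A_{(1)}\big((\overline{\mathbf U}\mathbf X)\otimes\mathbf U\big)\boldsymbol\Pi$$

while right multiplication by $\boldsymbol\Pi$ fixes $\mathbf C_1(\mathcal A)$ and $\overline{\mathbf C}_1(\mathcal A)$. The two terms therefore contribute equally to (12), and the equations agree.

The perturbed core and approximation can be read off from (7). In the rotated bases the matricized core is $\mathbf C_n(\mathcal A)+\epsilon\,\mathbf C_n(\mathcal E)+o(\epsilon)$. The approximation is

$$e^{\mathsf K_{\Theta(\epsilon)}}\mathsf P\big(\mathcal A+\epsilon\mathcal E+o(\epsilon)\big)=\mathsf P\mathcal A+\epsilon\,(\mathsf P\mathcal B+\mathcal J_\Psi)+o(\epsilon)$$

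**Example**

Let $[ijk]$ be the $(2\times2\times2)$-tensor with a one in position $(i,j,k)$ and zeros elsewhere. Consider

$$\mathcal A=a\,[111]+c\,\big([122]+[212]+[221]\big),\qquad a\ne0$$

in the general setting, at the critical point given by $\mathbf U_n=(1\ \ 0)^{\mathrm T}$, with $\overline{\mathbf U}_n=(0\ \ 1)^{\mathrm T}$. For $\Phi_1=(1,0,0)$ we find

$$\mathsf K_{\Phi_1}\mathcal A=a\,[211]+c\,\big([222]-[112]-[121]\big),\qquad\mathcal J_{\Phi_1}=a\,[211]$$

The other modes are analogous. After division by $a$, Equation (4) reads

$$\begin{pmatrix}a&-c&-c\\-c&a&-c\\-c&-c&a\end{pmatrix}\Psi=\begin{pmatrix}b_{211}\\b_{121}\\b_{112}\end{pmatrix}$$

The eigenvalues are $a-2c$ and, twice, $a+c$. The singular case $a=2c$ is, up to scaling, the tensor of Example 10 in Reference [1]. For $c=-a$, unit vectors with angles $\alpha,\beta,\gamma$ give $g=a^2\cos^2(\alpha+\beta+\gamma)$. The two-dimensional kernel is then tangent to a two-dimensional family of best approximations. □

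## 6. CONCLUSION

At a critical point, the perturbation equations state that $\mathcal B$, after subtraction of an infinitesimal rotation of $\mathcal A$, is orthogonal to the tensors $\mathcal J_\Phi$. This follows from orthogonal invariance and the expansion of a quadratic form. The calculation is the same for all orders and ranks, with or without supersymmetry, and it gives the linear system directly in matrix–vector form. When that system is non-singular, its solution is the derivative of the perturbed critical point.

## REFERENCES

1. De Lathauwer L. First-order perturbation analysis of the best rank-$(R_1,R_2,R_3)$ approximation in multilinear algebra. *J. Chemometrics* 2004; **18**: 2–11.
2. De Lathauwer L, De Moor B, Vandewalle J. On the best rank-1 and rank-$(R_1,R_2,\ldots,R_N)$ approximation of higher-order tensors. *SIAM J. Matrix Anal. Appl.* 2000; **21**: 1324–1342.
3. Eldén L, Savas B. Perturbation theory and optimality conditions for the best multilinear rank approximation of a tensor. *SIAM J. Matrix Anal. Appl.* 2011; **32**: 1422–1450.
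4. Eldén L, Savas B. A Newton–Grassmann method for computing the best multilinear rank-$(r_1,r_2,r_3)$ approximation of a tensor. *SIAM J. Matrix Anal. Appl.* 2009; **31**: 248–271.
5. Savas B, Lim L-H. Quasi-Newton methods on Grassmannians and multilinear approximations of tensors. *SIAM J. Sci. Comput.* 2010; **32**: 3352–3393.
6. Breiding P, Vannieuwenhoven N. The condition number of Riemannian approximation problems. *SIAM J. Optim.* 2021; **31**: 1049–1077.
7. Heidel G, Schulz V. A Riemannian trust-region method for low-rank tensor completion. *Numer. Linear Algebra Appl.* 2018; **25**: e2175.
8. Kato T. *Perturbation Theory for Linear Operators*. Springer: Berlin, 1966.
9. Helgaker T, Jørgensen P, Olsen J. *Molecular Electronic-Structure Theory*. Wiley: Chichester, 2000.
10. Curtef O, Dirr G, Helmke U. Riemannian optimization on tensor products of Grassmann manifolds: applications to generalized Rayleigh-quotients. *SIAM J. Matrix Anal. Appl.* 2012; **33**: 210–234.
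11. Draisma J, Ottaviani G, Tocino A. Best rank-$k$ approximations for tensors: generalizing Eckart–Young. *Res. Math. Sci.* 2018; **5**: 27.
12. Ottaviani G. The critical space for orthogonally invariant varieties. arXiv:2104.14998, 2021.
13. Ottaviani G, Tocino A. Best rank $k$ approximation for binary forms. arXiv:1707.04696, 2017.
14. Abo H, Seigal A, Sturmfels B. Eigenconfigurations of tensors. arXiv:1505.05729, 2015.
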